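# Global Convergence of Stochastic DessiLBI on Nonsmooth Deep Networks, with the Sharp Step-Size Exponent 2/3

Claude

*Autonomous unpublished manuscript*

**Abstract.** DessiLBI trains a dense network together with a sparse companion that follows an inverse scale space path. Fu et al. proved its global convergence for smooth losses and exact gradients, without momentum. We prove convergence for the stochastic momentum version on nonsmooth networks, including ReLU networks differentiated by backpropagation, with any tame convex penalty. If the step sizes are $O(k^{-\gamma})$ with $\gamma>2/3$, almost every bounded run converges to a single critical point. The exponent cannot be lowered: for every $\gamma<2/3$ there is a tame problem with a bounded, noise-free run that does not converge, although its step sizes are square summable. Variable splitting is essential for this result, since without it no exponent $\gamma<1$ suffices.

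## 1 Introduction

Large networks are easier to train than small ones, and more expensive to use. Fu et al. [1] proposed the Deep structure splitting Linearized Bregman Iteration (DessiLBI) to obtain both in one run. The weights $W$ follow gradient descent. A coupled parameter $\Gamma$ follows mirror descent for a nondifferentiable penalty, and its support selects a subnetwork.

The main theorem of [1] asserts that, for a small constant step size and under a Kurdyka–Łojasiewicz (KL) assumption, the whole sequence $(W_k,\Gamma_k)$ converges to a critical point. It requires a Lipschitz gradient, exact gradient evaluations and no momentum. The networks in that paper use ReLU and are trained with mini-batches and momentum.

Does DessiLBI still converge in this setting? There are two obstacles. The loss need not decrease at any given step, because the weights keep crossing its kinks. Moreover, the mirror map is degenerate, so the dual variable can travel far while $\Gamma$ stands still. We show that their interaction can prevent convergence, and we determine the step-size exponent that rules this out.

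**Contributions.** (1) For step sizes $O(k^{-\gamma})$ with $\gamma>2/3$, we prove almost sure convergence of bounded DessiLBI runs, allowing nonsmooth losses, gradient noise and momentum together (Theorem 1). The exponent is independent of the dimension, the network and the penalty. (2) We prove that $2/3$ cannot be lowered, even without noise or momentum (Theorem 2(a)). (3) We prove that the unsplit iteration admits no such exponent below $1$ (Theorem 2(b)).

## 2 Related Works

### 2.1 Mirror Descent Algorithm

**Mirror descent** for nonsmooth nonconvex losses was analyzed by Ding and Toh [2], who proved criticality of the cluster points of stochastic Bregman subgradient methods. Convergence of the whole sequence is known for shuffled mirror descent on smooth definable objectives [3] and for Bregman proximal methods [4]. These works use differentiable kernels, so the primal iterate determines the dual one. This excludes the kernels that create sparsity in DessiLBI.

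### 2.2 Linearized Bregman Iteration

**Linearized Bregman Iteration (LBI)** allows nondifferentiable kernels. Benning et al. [5] proved global convergence for smooth nonconvex losses by adding a Bregman gap to the objective, and [1] builds on their argument. Zhang et al. [6] relaxed the Lipschitz gradient to a relative smoothness condition. For stochastic LBI on smooth losses, Bungert et al. [7] proved loss decay, and convergence of the parameters under convexity. We know of no earlier whole-sequence convergence theorem for LBI, split or unsplit, on nonsmooth nonconvex losses.

### 2.3 Stochastic and Nonsmooth Gradient Methods

**Stochastic subgradient methods** have critical cluster points on tame losses [8], also with backpropagation [9] and momentum [10]. Lai and Song [11] proved convergence of bounded deterministic subgradient sequences for steps of order $1/k$, using Lipschitz stratifications. Chzhen and Schechtman [12] gave another proof and dimension-dependent rates. Kong [13] constructed a nonconvergent mini-batch example with $\sum\alpha_k^2=\infty$.

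For smooth losses, Qiu, Ma and Milzarek [14] proved convergence of SGD with momentum for $\gamma>2/3$, using time windows in the manner of Tadić [15]. We borrow their window strategy. The estimates on each window require different proofs here.

## 3 Stochastic DessiLBI with Momentum

Let $\mathcal L:\mathbb R^p\to\mathbb R$ be the empirical loss, including any weight decay term, and let $\Omega$ be the penalty. Fix $\kappa,\nu>0$ and a momentum factor $\tau\in[0,1)$. We write $|\cdot|$ for the Euclidean norm and put
$$P=(W,\Gamma),\qquad \bar{\mathcal L}(P)=\mathcal L(W)+\frac1{2\nu}|W-\Gamma|^2 .$$
Given gradient estimates $G_k$, and with $z_k=(W_k-\Gamma_k)/\nu$, the iteration is
$$
\begin{aligned}
v_{k+1}&=\tau v_k+G_k+z_k, & W_{k+1}&=W_k-\kappa\alpha_kv_{k+1},\\
V_{k+1}&=V_k+\alpha_kz_k, & \Gamma_{k}&=\operatorname{Prox}_{\kappa\Omega}(\kappa V_{k}),
\end{aligned}\tag{1}
$$
for $k\ge1$, from any deterministic $(v_1,W_1,V_1)$. The last equation says that
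$$g_k:=V_k-\Gamma_k/\kappa\in\partial\Omega(\Gamma_k).$$
For the Lasso and group Lasso it reads $\Gamma_k=\kappa\operatorname{Prox}_\Omega(V_k)$. Thus (1) is the batch and momentum variant of [1]. The convergence theorem there concerns $\tau=0$ and $G_k=\nabla\mathcal L(W_k)$.

Following Bolte and Pauwels [9], a *conservative field* for a locally Lipschitz $\mathcal L$ is a locally bounded set-valued map $D$, with closed graph and nonempty values, such that along every absolutely continuous curve $x$ and for almost every $t$,
$$\tfrac{d}{dt}\mathcal L(x(t))=\langle d,x'(t)\rangle\quad\text{for all }d\in D(x(t)).\tag{2}$$
For definable $\mathcal L$, the Clarke subdifferential $\partial\mathcal L$ is such a field [8, 9].

## 4 Global Convergence of Stochastic DessiLBI

**Assumption 1.**

- (a) $\mathcal L$ is locally Lipschitz, and $D$ is a conservative field for $\mathcal L$ with convex values.
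- (b) $\Omega:\mathbb R^p\to\mathbb R$ is convex.
- (c) The restrictions of $\mathcal L$, $D$ and $\Omega$ to every ball are definable in one polynomially bounded o-minimal structure.
- (d) For some filtration $(\mathcal F_k)$ we have $G_k=d_k+\zeta_k$, where $d_k\in D(W_k)$ is $\mathcal F_k$-measurable, $\zeta_k$ is $\mathcal F_{k+1}$-measurable, and $\mathbb E[\zeta_k\mid\mathcal F_k]=0$. Also $|\zeta_k|\le\chi(|W_k|)$ for a nondecreasing function $\chi$.
- (e) The step sizes are deterministic, positive and nonincreasing, and $\sum_k\alpha_k=\infty$.

**Remark 1.** Condition (c), which we call tameness, takes the place of the KL assumption. It holds for every loss, activation and penalty named in [1, Corollary 1]. No global Lipschitz constant is needed.

**Theorem 1 (Global convergence).** *Suppose that Assumption 1 holds and $\alpha_k\le\bar\alpha k^{-\gamma}$ with $\gamma>2/3$.*

*(a) Almost surely on the event $\{\sup_k|W_k|<\infty\}$, there is $W^*$ such that*
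$$(W_k,\Gamma_k)\to(W^*,W^*),\qquad 0\in D(W^*).$$

*(b) Suppose that $\mathcal L$ has bounded sublevel sets. For every initialization and every $q\in(0,1)$, the event in (a) has probability at least $1-q$ once $\bar\alpha$ is small enough. If $\zeta_k\equiv0$, it is certain once $\bar\alpha$ is small enough.*

**Corollary 1.** *Consider a network composed of affine or convolutional layers, skip connections, max-pooling, and ReLU, sigmoid, tanh or softplus activations. Use the square, hinge, exponential, logistic or cross-entropy loss on a finite sample, with or without weight decay. Let $\Omega$ be the Lasso, group Lasso or nuclear norm. Compute $G_k$ by backpropagation on independent, uniformly drawn mini-batches. For step sizes as in Theorem 1, its conclusions hold with $D$ the convex hull of the backpropagation field. If all operations are $C^1$, then $\nabla\mathcal L(W^*)=0$.*

The proofs are in Appendix A.

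## 5 Sharpness and the Role of Splitting

We compare (1) with the unsplit LBI,
$$V_{k+1}=V_k-\alpha_kd_k,\qquad d_k\in\partial\mathcal L(\Gamma_k),\qquad \Gamma_k=\operatorname{Prox}_\Omega(V_k).\tag{3}$$

**Theorem 2 (Sharpness).** *Let $m\ge1$ and $p=12m+9$. In each case below there are a Lipschitz, globally subanalytic loss on $\mathbb R^p$ with bounded sublevel sets, a finite convex semialgebraic penalty, and an integer $k_0$, for which the stated run exists with $\alpha_k=(k+k_0)^{-\gamma_m}$.*

*(a) For $\gamma_m=\dfrac{2^{m+1}-1}{3\cdot2^m-1}$, there is a bounded run of (1), with $\kappa=\nu=1$, $\tau=0$ and $G_k\in\partial\mathcal L(W_k)$, in which neither $W_k$ nor $\Gamma_k$ converges.*

*(b) For $\gamma_m=\dfrac{m+1}{m+2}$, there is a bounded run of (3) in which $\Gamma_k$ does not converge.*

The exponents in (a) are $3/5,7/11,15/23,\dots$ and increase to $2/3$. Hence Theorem 1(a) is false for every $\gamma<2/3$. The exponents in (b) increase to $1$. The proof is in Appendix B.

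## 6 Conclusion

DessiLBI converges on nonsmooth networks with mini-batches and momentum, and $2/3$ is the critical step-size exponent over all tame problems. The step sizes must now decay, since kinks and noise can keep a constant-step run moving. We do not settle the endpoint $\gamma=2/3$, and we make no claim about convergence of $V_k$. The penalty in Theorem 2 is specially constructed, so a particular penalty such as the group Lasso may admit a smaller exponent.

## Appendix A: Proof of Theorem 1

### A.1 Definable Functions

An o-minimal structure on the real field is *polynomially bounded* if every definable function of one variable grows at most polynomially at infinity. The globally subanalytic sets form such a structure. We use $C^1$ cell decomposition, monotonicity, uniform finiteness and definable choice freely [16], together with three further facts.

- **(F1)** [16] A nonzero definable germ $h$ at $0^+$ satisfies $h(u)\sim cu^\lambda$ for some $c\ne0$ and $\lambda\in\mathbb R$, and $h'=O(|h|/u)$. Applied to $h-h(0^+)$, this gives $h'=o(1/u)$ for bounded $h$.
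- **(F2)** (Marker–Steinhorn [17], applied to an ultrapower.) Let $S$ be definable, $(\pi_n)$ a sequence of parameters, and $\mathcal U$ a nonprincipal ultrafilter on $\mathbb N$. Then $\{y:(\pi_n,y)\in S\text{ for }\mathcal U\text{-almost every }n\}$ is definable.
- **(F3)** [18, Theorem 1.1] Let $\Xi$ assign a nonempty compact convex subset of $\mathbb R^p$ to each point of a metric space. If $\Xi$ has a $C$-Lipschitz selection on every set of at most $2^p$ points, then it has a global $c_pC$-Lipschitz selection, where $c_p$ depends only on $p$.

Along a definable curve, the set where (2) fails is definable and null, hence finite. The following estimate is of a kind used to construct Lipschitz stratifications [19].

**Lemma 1.** *For a definable family $h_\pi:(0,1)\to\mathbb R$ there are a constant $C_0$ and finite sets $\Sigma_\pi\supset\{0,1\}$ of bounded cardinality such that, outside $\Sigma_\pi$, the function $h_\pi$ is $C^1$ and*
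$$|h_\pi'(\sigma)|\le C_0|h_\pi(\sigma)|/\operatorname{dist}(\sigma,\Sigma_\pi).$$

*Proof.* Choose $\Sigma_\pi$ definably so that on each complementary interval either $h_\pi\equiv0$, or $h_\pi$ is $C^1$ and nowhere zero, with $h_\pi'/h_\pi$ monotone and of constant sign. If no $C_0$ works, choose definably in $\Lambda>0$ a pair $(\pi,\sigma)$ violating the bound for $C_0=2\Lambda$. Move from $\sigma$ by $\operatorname{dist}(\sigma,\Sigma_\pi)/2$ in a direction in which $|h_\pi'/h_\pi|$ does not decrease. The values of $|h_\pi|$ at the two endpoints have ratio at least $e^\Lambda$. This ratio is definable in $\Lambda$, contradicting polynomial boundedness. ∎

### A.2 Definability in Deep Learning and Proof of Corollary 1

Apply the chain rule formally to the loss of sample $i$, using the Clarke derivative of each elementary operation. By [9], this gives a conservative field $D_i$ containing the output of backpropagation, and $D=\operatorname{conv}(\frac1n\sum_{i=1}^nD_i)$ is conservative for $\mathcal L$. It equals $\{\nabla\mathcal L\}$ when all operations are $C^1$.

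The operations are semialgebraic or analytic, and the penalties are semialgebraic. So all restrictions to balls are globally subanalytic. Assumption 1(d) holds with $d_k$ the average backpropagation output over the whole sample. Theorem 1 therefore applies. ∎

### A.3 Proof of Theorem 1

The proof combines a sufficient descent property with a relative error property, both on windows of iterations.

Assumption 1(e) forces $\gamma\le1$. Fix a rational $\delta>0$ with
$$1-2\gamma+3\delta<-1/3,$$
and put $t_k=\sum_{l<k}\alpha_l$. For $z=(W-\Gamma)/\nu$ let $\bar D(P)=(D(W)+z)\times\{-z\}$. This field is conservative for $\bar{\mathcal L}$, and $\bar d_k:=(d_k+z_k,-z_k)\in\bar D(P_k)$.

By Azuma's inequality and a union bound, for each $R$ and $q$ there is $\Lambda$, independent of the step sizes, such that with probability at least $1-q$,
$$\Big|\sum_{l=i}^{j-1}\alpha_l\zeta_l\mathbf 1_{|W_l|\le R}\Big|^2\le\Lambda\log(2j)\sum_{l=i}^{j-1}\alpha_l^2\qquad\text{for all }i<j.\tag{4}$$
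So, almost surely, (4) holds for every integer $R$ with some $\Lambda$. From now on we argue pathwise.

For $K$ a power of two, call $[i,j]$ a *$K$-window* if
$$K\le i<j\le2K,\qquad\alpha_{j-1}\ge\alpha_i/2,\qquad T:=t_j-t_i\le c_0K^{-\delta}.$$
Its *size* is
$$r=\max_{i\le l\le j}|P_l-P_i|+(\alpha_iK^\delta T)^{1/2}.$$

**Lemma 2 (Sufficient descent).** *Assume (4). There are $c_0\in(0,1]$, $c>0$ and $C\ge1$, independent of the step sizes, such that every $K$-window $[i,j]$ with $\max_{l\le j}|P_l|\le R$ satisfies*
$$\bar{\mathcal L}(P_j)-\bar{\mathcal L}(P_i)+c\,r^2/T\le C\alpha_iK^{2\delta},\tag{5}$$
$$\Big|\sum_{l=i}^{j-1}\alpha_l\bar d_l+(0,g_j-g_i)\Big|\le Cr.\tag{6}$$

**Lemma 3 (Relative error).** *Fix $R>0$ and $\ell^*\in\mathbb R$. There are $\beta,u_0\in(0,1)$ with the following property. Let $r,T>0$. Let $P=(W,\Gamma)$, $P^+=(W^+,\Gamma^+)$ and finitely many points $Q_l$ lie in the ball of radius $R$, all within distance $r$ of $P$. Let $g\in\partial\Omega(\Gamma)$, $g^+\in\partial\Omega(\Gamma^+)$ and $\bar d\in\operatorname{conv}\bigcup_l\bar D(Q_l)$ satisfy*
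$$|T\bar d+(0,g^+-g)|\le r.\tag{7}$$
*If $u=\bar{\mathcal L}(P)-\ell^*\in(0,u_0)$ and $T\le u^\delta$, then $r/T\ge u^{1-\beta}$.*

These are proved in A.4 and A.5. We first deduce the theorem.

**Accumulated errors.** Suppose $\bar\alpha K^{-\gamma}\le c_0K^{-\delta}/2$. This holds for large $K$, and for all $K$ if $\bar\alpha\le c_0/2$. Partition $[K,2K]$ greedily into maximal $K$-windows. Every window $[i,j]$ but the last has $\alpha_j<\alpha_i/2$ or $T\ge c_0K^{-\delta}/2$. Over windows of the first kind, the numbers $\alpha_i$ sum to at most $2\alpha_K$. There are at most $2\bar\alpha K^{1-\gamma+\delta}/c_0$ windows of the second kind. Hence the right sides of (5) over $[K,2K]$ sum to at most
$$C\bar\alpha(1+\bar\alpha)K^{1-2\gamma+3\delta},\tag{8}$$
which is summable over powers of two.

**Proof of (b).** Choose $R$ so that $\{\bar{\mathcal L}\le\bar{\mathcal L}(P_1)+1\}$ lies in the ball of radius $R-1$, and assume (4). Suppose $|P_l|\le R-1$ for all $l<j$. Then $|P_j-P_{j-1}|\le C\bar\alpha$, so $|P_j|\le R$ for small $\bar\alpha$. Sum (5) up to $j$, truncating the last window. By (8), $\bar{\mathcal L}(P_j)\le\bar{\mathcal L}(P_1)+1$ for small $\bar\alpha$, uniformly in $j$. So $|P_j|\le R-1$, and boundedness follows by induction. If $\zeta_k\equiv0$, then (4) always holds.

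**Boundedness of $V_k$ in (a).** Suppose $|W_k|\le R_0$ for all $k$. The convex conjugate $h$ of $\Omega+|\cdot|^2/(2\kappa)$ is coercive and has a $\kappa$-Lipschitz gradient, with $\nabla h(V_k)=\Gamma_k$. Once $\kappa\alpha_k\le\nu$,
$$h(V_{k+1})\le h(V_k)+\frac{\alpha_k}{2\nu}\big(|W_k|^2-|\Gamma_k|^2\big).$$
Thus $h$ can increase only when $|\Gamma_k|\le R_0$. In that case $V_k\in\Gamma_k/\kappa+\partial\Omega(\Gamma_k)$ lies in a fixed bounded set, and the increase is bounded. So $V_k$, $\Gamma_k$ and $g_k$ are bounded. Fix an integer $R\ge\sup_k|P_k|$.

**Convergence.** Enumerate the windows from some large $K$ on as $[k_n,k_{n+1}]$, with data $K_n,T_n,r_n$. Let $e_n$ be the right side of (5). The bounded sequence $\bar{\mathcal L}(P_{k_n})+\sum_{l\ge n}e_l$ is nonincreasing, with some limit $\ell^*$. Put
$$u_n=\bar{\mathcal L}(P_{k_n})-\ell^*,\qquad w_n=u_n+\sum_{l\ge n}e_l .$$
By (5), (8) and the choice of $\delta$, for large $n$,
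$$w_n\downarrow0,\qquad w_n-w_{n+1}\ge c\,r_n^2/T_n,\qquad 0\le w_n-u_n\le K_n^{-1/3}.$$

Suppose first that $w_n\ge2K_n^{-1/3}$. Then $u_n\ge w_n/2\ge K_n^{-1/3}$, so $T_n\le u_n^\delta$. By (6), Lemma 3 applies with $r=Cr_n$ and gives $r_n/T_n\ge c'w_n^{1-\beta}$. Therefore
$$r_n\le C'w_n^{\beta-1}(w_n-w_{n+1})\le C''(w_n^\beta-w_{n+1}^\beta),$$
and these sizes have a finite sum.

For the remaining windows in $[K,2K]$, the Cauchy–Schwarz inequality gives
$$\sum r_n\le\Big(\sum T_n\Big)^{1/2}\Big(\sum r_n^2/T_n\Big)^{1/2}\le C\big(K^{1-\gamma}K^{-1/3}\big)^{1/2}.$$
This is summable over powers of two because $\gamma>2/3$. Hence $\sum_nr_n<\infty$, and $P_k$ converges to some $P^*=(W^*,\Gamma^*)$.

**Criticality.** Summing (6) shows that $\sum_{l<k_n}\alpha_l\bar d_l$ is bounded, while $t_{k_n}\to\infty$. So these weighted averages of the $\bar d_l$ tend to zero. Since $\bar D$ is upper semicontinuous with compact convex values, $0\in\bar D(P^*)$. This means $\Gamma^*=W^*$ and $0\in D(W^*)$. ∎

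### A.4 Sufficient Descent Property on Windows

We need an auxiliary estimate for the weights with the coupling force frozen. It is proved in A.6.

**Lemma 4.** *For $R>0$ and $\delta\in(0,1)$ there is $C_*$ with the following property. Let $z\in\mathbb R^p$, $f=\mathcal L+\langle z,\cdot\rangle$, $|x_l|\le R$ and $d_l\in D(x_l)+z$. Let $t_0<\dots<t_N$ have gaps $h_l=t_{l+1}-t_l$ with $\max h_l\le2\min h_l$. Suppose that $\varepsilon>0$ and, for $0\le i<j\le N$,*
$$\Big|x_j-x_i+\sum_{l=i}^{j-1}h_ld_l\Big|^2\le\varepsilon(t_j-t_i),\qquad |f(x_{i+1})-f(x_i)|+\frac{|x_{i+1}-x_i|^2}{h_i}\le\varepsilon.\tag{9}$$
*Then $E(0,N)\le C_*\varepsilon N^\delta$, where*
$$E(i,j)=f(x_j)-f(x_i)+\frac{|x_j-x_i|^2}{2(t_j-t_i)}.$$

*Proof of Lemma 2.* Put $\kappa'=\kappa/(1-\tau)$ and $\varrho=\max_{i\le l\le j}|P_l-P_i|$. Write $\Delta$ for increments from $i$ to $j$. The $v_l$ with $l\le j$ are bounded in terms of $R$ and $v_1$, and
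$$(1-\tau)v_{l+1}=d_l+z_l+\zeta_l-\tau(v_{l+1}-v_l).$$
Summation by parts gives $|\sum_{l=i'}^{j'-1}\alpha_l(v_{l+1}-v_l)|\le C\alpha_{i'}$. Together with (4), this yields, for $i\le i'<j'\le j$,
$$\Big|W_{j'}-W_{i'}+\kappa'\sum_{l=i'}^{j'-1}\alpha_l(d_l+z_l)\Big|^2\le C\alpha_iK^\delta(t_{j'}-t_{i'}).\tag{10}$$
Also $\Delta g-\sum_{l=i}^{j-1}\alpha_lz_l=-\Delta\Gamma/\kappa$. This proves (6).

We have $|z_l-z_i|\le C\varrho$. So by (10), Lemma 4 applies to the $W_l$ with $z=z_i$, $h_l=\kappa'\alpha_l$, $N\le K$ and $\varepsilon=C(\alpha_iK^\delta+\varrho^2T)$. Since $TK^\delta\le1$, it gives
$$\Delta\mathcal L+\langle z_i,\Delta W\rangle+\frac{|\Delta W|^2}{2\kappa'T}\le C(\alpha_iK^{2\delta}+\varrho^2).$$
Monotonicity of $\partial\Omega$ and $\Delta V=Tz_i+O(T\varrho)$ give
$$-\langle z_i,\Delta\Gamma\rangle+\frac{|\Delta\Gamma|^2}{\kappa T}\le C\varrho^2.$$
Add these, and use $\Delta\bar{\mathcal L}=\Delta\mathcal L+\langle z_i,\Delta W-\Delta\Gamma\rangle+O(\varrho^2)$. We obtain
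$$\Delta\bar{\mathcal L}+c_1|\Delta P|^2/T\le C_1(\alpha_iK^{2\delta}+\varrho^2),$$
with $c_1,C_1$ independent of $c_0\le1$.

Let $l$ attain the maximum defining $\varrho$. Apply the last inequality to $[i,l]$ and $[l,j]$, omitting a trivial interval. The maximal displacement on $[l,j]$ is at most $2\varrho$, so
$$\Delta\bar{\mathcal L}+c_1\varrho^2/T\le2C_1\alpha_iK^{2\delta}+5C_1\varrho^2 .$$
Take $c_0\le c_1/(10C_1)$ to absorb the last term. Since $r^2/T\le2\varrho^2/T+2\alpha_iK^\delta$, (5) follows. ∎

### A.5 Relative Error Property

*Proof of Lemma 3.* By Carathéodory's theorem we may write $\bar d=\sum_{l=0}^{2p}\lambda_l\bar d^{\,l}$, a convex combination with $\bar d^{\,l}\in\bar D(Q_l)$. The admissible configurations at level $u$ then form a definable family. If there are none for small $u$, we are done. Otherwise let $s(u)$ be the infimum of $r/T$, and choose definably a configuration with $r/T\le s(u)+u$.

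By (F1), $r/T\sim cu^\lambda$. If $\lambda<1$, the lemma follows for any $\beta\in(0,1)$ with $1-\beta>\lambda$. It remains to exclude $r/T=O(u)$.

Assume $r/T=O(u)$. Since $T\le u^\delta$, we have $r=o(u)$. By (7), $|g^+-g|=O(T)$. For small $u$ all the chosen functions are $C^1$ in $u$, and (2) holds along each $Q_l$.

The quantities $Q_l-P^+$ and $\bar{\mathcal L}(Q_l)-\bar{\mathcal L}(P)$ are $O(r)$, so their derivatives are $o(1)$ by (F1). As $\bar{\mathcal L}(P)=\ell^*+u$, (2) gives $\langle\bar d^{\,l},(P^+)'\rangle=1+o(1)$. Hence
$$\langle\bar d,(P^+)'\rangle=1+o(1).\tag{11}$$

Now consider the Bregman gap
$$B=\Omega(\Gamma^+)-\Omega(\Gamma)-\langle g,\Gamma^+-\Gamma\rangle .$$
Convexity gives $0\le B\le\langle g^+-g,\Gamma^+-\Gamma\rangle=O(Tr)$, so $B'=O(Tr/u)=o(T)$. Differentiating $B$ and rearranging,
$$\langle g^+-g,(\Gamma^+)'\rangle=B'+\langle g',\Gamma^+-\Gamma\rangle=o(T)+o(r/u)=o(T).$$
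Here we used $g'=o(1/u)$, which holds because $g$ is bounded. Likewise $(P^+)'=o(1/u)$. Pairing (7) with $(P^+)'$ now gives
$$T\langle\bar d,(P^+)'\rangle=o(T)+o(r/u)=o(T),$$
contradicting (11). ∎

### A.6 Proof of Lemma 4

We rescale a sequence of counterexamples and show that the limit must decrease the loss. For $\pi=(x_0,z,\rho,H)$ with $|x_0|\le R$ and $\rho,H>0$, put $\mathbb X_\pi=\{x:|x_0+\rho x|\le R\}$ and
$$f_\pi(x)=\frac{f(x_0+\rho x)-f(x_0)}H,\qquad D_\pi(x)=\frac\rho H\big(D(x_0+\rho x)+z\big).$$
This family is definable and satisfies (2).

Fix a sequence $\pi_n$ and a nonprincipal ultrafilter $\mathcal U$, and abbreviate the subscript $\pi_n$ to $n$. Limits in $n$, and the words "almost every $n$", refer to $\mathcal U$. The set
$$A=\{Z\in\mathbb R^{p+1}:\operatorname{dist}(Z,\operatorname{graph}f_n)\to0\}$$
is closed, and it is definable by (F2).

Call $(e,e_0)\in\mathbb R^p\times\mathbb R$ *liftable* at $(x,y)\in A$ if there is $C$ with the following property. For every $\eta>0$ and almost every $n$, some $C$-Lipschitz map $\xi:\mathbb X_n\to\mathbb R^p$ satisfies
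$$|\xi(\tilde x)-e|\le C|\tilde x-x|+\eta,\qquad|\langle d,\xi(\tilde x)\rangle-e_0|\le C|f_n(\tilde x)-y|+\eta\tag{12}$$
for all $\tilde x\in\mathbb X_n$ and $d\in D_n(\tilde x)$.

For each $\tilde x$, (12) confines $\xi(\tilde x)$ to a compact convex set. By (F3), after enlarging $C$, it is equivalent to require such a map only on each set of at most $2^p$ points. That requirement is a first-order condition on $(\pi_n,x,y,e,e_0,C,\eta)$. So liftability is a definable relation by (F2).

**Lemma 5.** *There are closed definable sets $A=A^{p+1}\supset\dots\supset A^0\supset A^{-1}=\emptyset$ such that each $A^j\setminus A^{j-1}$ is a $C^1$ manifold, possibly empty, whose tangent spaces are spanned by liftable vectors.*

*Proof.* We first claim that every definable $C^1$ curve $c:(0,1)\to A$ has a liftable velocity at some point.

Choose definably a point $c_\pi(\sigma)=(y_0,f_\pi(y_0))$ of $\operatorname{graph}f_\pi$ nearest to $c(\sigma)$. Then $c_n\to c$ pointwise. Outside a bounded number of points, $c_n$ is $C^1$ and each coordinate of $c_n'$ is monotone on the complementary intervals. These exceptional points converge to a finite set $\Sigma^*$. Outside $\Sigma^*$, each coordinate of $c_n'$ lies between left and right difference quotients, so $c_n'\to c'$ there.

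Call $\sigma$ *$(\pi,C)$-good* if $c_\pi'(\sigma)=(\xi_0,\theta_0)$ exists and, for all $y_1,\dots,y_{2^p}\in\mathbb X_\pi$, there are $\xi_1,\dots,\xi_{2^p}$ with
$$|\xi_i-\xi_j|\le C|y_i-y_j|\quad(i,j\ge0),$$
$$|\langle d,\xi_i\rangle-\theta_0|\le C|f_\pi(y_i)-f_\pi(y_0)|\quad(i\ge1,\ d\in D_\pi(y_i)).$$
Where these inequalities cannot be met, choose witnesses $y_i(\pi,C,\sigma)$ definably. Elsewhere put $y_i=y_0$.

Apply Lemma 1, with parameters $(\pi,C)$, to the coordinates of $y_i-y_j$ and to $f_\pi(y_i)-f_\pi(y_0)$. Enlarge the exceptional sets so that, outside them, all $y_i$ and $f_\pi(y_i)$ are $C^1$ and (2) holds along each $y_i$. These sets have at most $J$ points, and $J$ and $C_0$ do not depend on $(\pi,C)$. At distance greater than $C_0/C$ from the exceptional set, the vectors $\xi_i=\partial_\sigma y_i$ satisfy the displayed inequalities. The $y_i$ cannot be witnesses there, so such a $\sigma$ is good.

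Fix $J+1$ points outside $\Sigma^*$, and take $C$ so large that their mutual distances exceed $2C_0/C$. For each $n$, one of them is $(\pi_n,C)$-good. Hence one of them, $\sigma$, is good for almost every $n$. Since $c_n(\sigma)\to c(\sigma)$ and $c_n'(\sigma)\to c'(\sigma)$, the finite form of (12) holds for $c'(\sigma)$ at $c(\sigma)$. This proves the claim.

Now suppose $A^j$ has been constructed, with $\dim A^j\le j$, and decompose it into $C^1$ cells. On each $j$-dimensional cell take a definable $C^1$ chart. By the claim, the definable set where a given coordinate vector is not liftable contains no segment in that coordinate direction. So it has dimension less than $j$. Let $A^{j-1}$ be the closure of the union of these sets, the cells of lower dimension, and the frontiers of all cells. This has dimension less than $j$ and the required property. ∎

*Proof of Lemma 4.* **Step 1: rescaling.** Suppose the conclusion fails with $C_*=n$ for every $n$, and choose counterexamples with $N$ minimal. The function $E$ is subadditive over adjacent intervals, so (9) gives $E(0,N)\le N\varepsilon$. Thus $N\to\infty$.

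Let $\operatorname{osc}$ denote maximum minus minimum. Put
$$H=\max\{n\varepsilon N^\delta,\ \operatorname{osc}_lf(x_l)\},\qquad \rho^2=H(t_N-t_0).$$
Pass to $f_n,D_n$ and rescale time to $[0,1]$. Then (9) persists, with $\varepsilon/H$ in place of $\varepsilon$. Keep the same letters, and put $F_l=f_n(x_l)$ and $\lambda_n=n\varepsilon N^\delta$. We now have $x_0=0$, $F_0=0$, $\varepsilon\le N^{-\delta}$, and
$$\max\{\lambda_n,\operatorname{osc}_lF_l\}=1,\qquad E(0,N)>\lambda_n.\tag{13}$$
Minimality gives $E(i,j)\le((j-i)/N)^\delta$ on proper subintervals. Since $h_l\ge1/(2N)$, and by subadditivity for the whole interval,
$$E(i,j)\le2(t_j-t_i)^\delta\qquad\text{for all }i<j.\tag{14}$$

**Step 2: compactness.** Consider nonoverlapping index intervals on each of which $F$ changes by at least $\eta\in(0,1]$. Each crosses one of $O(1/\eta)$ bands $[l\eta/2,(l+1)\eta/2]$. By (14), an upward crossing takes time at least $(\eta/4)^{1/\delta}$. Between two downward crossings of a band lies an upward one. So there are $O(\eta^{-1-1/\delta})$ such intervals.

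Put $\vartheta=(2+1/\delta)^{-1}$. Let $S_j$ be the maximum of $\sum|\Delta F|^{1/\vartheta}$ over partitions of $\{0,\dots,j\}$ into consecutive intervals. Summing the preceding count over dyadic $\eta$ gives $S_N\le C$.

Set $u_j=(t_j+S_j)/(1+S_N)$. Let $X_n,F_n,s_n,Y_n$ be the piecewise linear functions on $[0,1]$ whose values at $u_j$ are $x_j$, $F_j$, $t_j$ and $-\sum_{l<j}h_ld_l$. Their increments over any interval of length $\Delta u$ satisfy
$$\Delta s_n\le C\Delta u,\qquad|\Delta F_n|\le C(\Delta u)^\vartheta,\qquad|\Delta X_n|^2+|\Delta Y_n|^2\le C\Delta s_n(\Delta u)^\vartheta.\tag{15}$$
Between nodes this follows from (9), (14), $\varepsilon\le N^{-\delta}$ and $|F_j-F_i|^{1/\vartheta}\le S_j-S_i$. It extends to all intervals by linear interpolation.

By the Arzelà–Ascoli theorem, $(X_n,F_n,s_n)\to(X,F,s)$ uniformly. Also $Y_n\to X$, by (9). The limit obeys (15), and $\Delta F\le2(\Delta s)^\delta$ by (14). The path $Z=(X,F)$ lies in $A$.

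**Step 3: a tangential equation.** We claim that, if $(e,e_0)$ is liftable at $Z(u)$, then the increments over $[u,u']$ satisfy
$$|\langle e,\Delta X\rangle+e_0\Delta s|\le C\Delta s\,(\Delta u)^\vartheta,\tag{16}$$
with $C$ independent of $u'$.

Take $\xi$ as in (12), and let $I=\int_u^{u'}\langle\xi(X_n),dY_n\rangle$. We use a dyadic form of Young's argument [20]. By (15), passing from the left Riemann sum with $2^l$ equal intervals to the one with $2^{l+1}$ changes it by at most $C\Delta s_n(2^{-l}\Delta u)^\vartheta$. Summing over $l$,
$$|I-\langle\xi(X_n(u)),\Delta Y_n\rangle|\le C\Delta s_n(\Delta u)^\vartheta.$$

On $[u_l,u_{l+1}]$ we have $dY_n=-d_l\,ds_n$. Replacing $\xi(X_n)$ by $\xi(x_l)$ on each such interval changes $I$ by at most $C\sum_l|x_{l+1}-x_l|\,|h_ld_l|\le C\varepsilon$, by (9). So (12) gives
$$|I+e_0\Delta s_n|\le C\varepsilon+\Big(C\sup_{[u,u']}|F_n-F(u)|+\eta\Big)\Delta s_n .$$
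Take the limit in $n$ and then let $\eta\to0$. The first inequality of (12) replaces $\xi(X_n(u))$ by $e$, and (16) follows.

**Step 4: descent in the limit.** Fix $y\in\mathbb R^p$ and put
$$\Phi=F+2\langle y,X\rangle-|y|^2s.$$
We show, by downward induction on $j$, that $\Phi$ is nonincreasing on every interval on whose interior $Z$ avoids $A^j$. This is vacuous for $j=p+1$.

Assume it for $j$, and let $u$ be an interior point of an interval on whose interior $Z$ avoids $A^{j-1}$. As $\Phi$ is continuous, it suffices to show that its lower right Dini derivative at $u$ is nonpositive. If $Z$ avoids $A^j$ just to the right of $u$, the induction hypothesis gives this. Otherwise there are $u'\downarrow u$ such that $Z(u')$ and $Z(u)$ lie in the manifold $M=A^j\setminus A^{j-1}$.

If $\Delta s=0$ for one of these $u'$, then $\Delta X=0$ and $\Delta F\le0$ for all smaller ones, and we are done. So assume $\Delta s>0$ for all of them.

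By Lemma 5 and linearity, (16) holds for every vector tangent to $M$ at $Z(u)$. For the vector $(0,1)$ it would read $1\le C(\Delta u)^\vartheta$, so this vector is not tangent. The tangent space is therefore $\{(e,\langle b,e\rangle):e\in\mathcal T\}$ for a subspace $\mathcal T\subset\mathbb R^p$ and some $b\in\mathcal T$. Since $M$ is $C^1$,
$$\operatorname{dist}(\Delta X,\mathcal T)=o(|\Delta X|),\qquad\Delta F=\langle b,\Delta X\rangle+o(|\Delta X|).$$
By (16), the projection of $\Delta X$ on $\mathcal T$ is $-b\Delta s+o(\Delta s)$. Hence $\Delta X=-b\Delta s+o(\Delta s)$ and
$$\Delta\Phi=-|b+y|^2\Delta s+o(\Delta s)\le o(\Delta u).$$
This completes the induction. So $\Phi$ is nonincreasing on $[0,1]$.

**Step 5: contradiction.** The choice $y=0$ gives $\operatorname{osc}F=-F(1)$. The choice $y=X(1)$ gives $F(1)+|X(1)|^2\le0$. With $\lambda=\lim\lambda_n\ge0$, (13) yields
$$\lambda\le F(1)+\tfrac12|X(1)|^2\le\tfrac12F(1)=-\tfrac12\operatorname{osc}F .$$
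Thus $\lambda=\operatorname{osc}F=0$, contradicting $\max\{\lambda,\operatorname{osc}F\}=1$. ∎

## Appendix B: Proof of Theorem 2

We prescribe a trajectory and then construct a loss that generates it. The trajectory has angles $\phi_0,\dots,\phi_m$, turning on circles of increasing radius. Discretization error drives $\phi_0$, and the dual variable passes the rotation from each angle to the next. The last circle has radius one. Sections B.1–B.3 prove (a), and B.4 gives the changes for (b).

We treat $k$ as a large real variable and start the run at a large integer. All amplitudes below are globally subanalytic functions of $k$. They therefore have convergent Puiseux expansions at infinity [16], which may be differentiated termwise. In particular $h(k+1)-h(k)=O(|h(k)|/k)$.

### B.1 The Penalty and the Trajectory

Use complex coordinates $A_j$ for $0\le j\le m$, $B_j^\pm$ for $1\le j\le m$, and $Z_{j,r}$ for $0\le j\le m$ and $r\in\mathbb Z/3$. Add one real coordinate, the *clock*. The real dimension is $12m+9$. Writing $Z=(Z_{j,r})$, put
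$$\Omega(\Gamma)=|\Gamma|^2+\sum_{j=1}^m|q_j|+|Z|,\qquad q_j=B_j^+\overline{A_j}-B_j^-A_j .$$
This function is semialgebraic. It is convex because
$$|\Gamma|^2+\sum_j|q_j|=\max_{|\eta_j|\le1}\Big(|\Gamma|^2+\sum_j\operatorname{Re}(\overline{\eta_j}q_j)\Big),$$
and each quadratic form in the maximum is nonnegative.

Let
$$\epsilon=k^{-1/(3\cdot2^m-1)},\qquad\alpha=\epsilon^{2^{m+1}-1}=k^{-\gamma_m},\qquad s=\epsilon^{2^m},$$
$$\omega_j=10\,\epsilon^{2^j},\qquad\sigma_m=1,\qquad\sigma_{j-1}=\omega_{j-1}\sigma_j .$$
Then
$$\omega_j=\omega_{j-1}^2/10,\quad\omega_j\sigma_j\asymp s,\quad\omega_0\sigma_0^2\asymp\alpha,\quad\alpha s=1/k,\quad s^2\le\alpha\le s.\tag{17}$$
Define the angles by $\phi_j(k+1)=\phi_j(k)+\alpha\omega_j$.

For functions $\mu_j(k)\in[0,1]$ to be chosen, prescribe the following coordinates of $\Gamma_k$ and $V_k$ as $ae^{i\psi}$ and $be^{i\psi}$. The phase $\psi$ advances by $\alpha\omega$ in each step.

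| Coordinate | $\psi$ | $\omega$ | $a$ | $b$ |
|---|---|---|---|---|
| $A_j$ | $\phi_j$ | $\omega_j$ | $\sigma_j$ | $3\sigma_j$ |
| $B_j^\pm$ | $\phi_{j-1}\pm\phi_j$ | $\omega_{j-1}\pm\omega_j$ | $\sigma_{j-1}$ | $3\sigma_{j-1}\mp\mu_j\sigma_j$ |
| clock | $0$ | $0$ | $k^{-\theta}$ | $3k^{-\theta}$ |

The rational number $\theta>0$ is chosen in B.3. The $Z$ block of $\Gamma_k$ is zero, and we shall ensure that the $Z$ block $V_k^Z$ of $V_k$ has norm at most one.

At $\Gamma_k$ every $q_j$ vanishes. Take $\eta_j=-\mu_je^{i\phi_{j-1}}$. The smooth function
$$|\Gamma|^2+\sum_j\operatorname{Re}(\overline{\eta_j}q_j)+\langle V_k^Z,Z\rangle$$
lies below $\Omega$ and agrees with it at $\Gamma_k$. The gradient of $\operatorname{Re}(\overline{\eta_j}q_j)$ at $\Gamma_k$ has components $\eta_jA_j$ in $B_j^+$, $-\eta_j\overline{A_j}$ in $B_j^-$, and $\overline{\eta_j}B_j^+-\eta_j\overline{B_j^-}=0$ in $A_j$. So the gradient of the displayed function is $V_k-\Gamma_k$. Hence $\Gamma_k=\operatorname{Prox}_\Omega(V_k)$.

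The remaining equations of (1) hold with $G_k=d_k$ precisely when
$$W_k=\Gamma_k+\frac{V_{k+1}-V_k}{\alpha},\qquad -d_k=\frac{W_{k+1}-W_k+V_{k+1}-V_k}{\alpha}.\tag{18}$$
For the amplitude $h$ of a coordinate with frequency $\omega$, write
$$\dot h=\frac{h(k+1)e^{i\alpha\omega}-h(k)}\alpha=i\omega h+O(s|h|).\tag{19}$$
On the coordinates in the table, (18) gives $W$ the amplitude $w=a+\dot b$ and gives $-d$ the amplitude $\dot w+\dot b$. Both are bounded.

### B.2 Balancing the Angles

The loss will not depend on the angles along the set swept by $W$. We therefore need
$$\langle d,\partial_{\phi_j}W\rangle=0\qquad(0\le j\le m).\tag{20}$$
A coordinate contributes $\operatorname{Im}(\overline w(\dot w+\dot b))$ to $-\langle d,\partial_{\phi_j}W\rangle$, multiplied by the coefficient of $\phi_j$ in its phase. For the $A$ and $B$ coordinates we claim
$$\operatorname{Im}(\overline w(\dot w+\dot b))=\Theta+O(\alpha),\qquad\Theta:=\omega(a^2+ab+\omega^2b^2).\tag{21}$$

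In every case $\omega a\asymp s$, $\omega b=O(a)$, $b=O(1)$ and $s=O(\omega)$. Hence $w=a+i\omega b+O(s|b|)=O(a)$, and
$$\operatorname{Im}(\overline w\dot b)=a\,b(k+1)\frac{\sin(\alpha\omega)}\alpha=\omega ab+O(\alpha).$$
Except for $A_m$ we have $a^2=O(s)$, so (19) gives
$$\operatorname{Im}(\overline w\dot w)=\omega|w|^2+O(sa^2)=\omega(a^2+\omega^2b^2)+O(s^2).$$
For $A_m$ we have $\omega=10s$ and $w=1+O(s)$. The constant amplitude $1$ satisfies $\dot 1=i\omega+O(s^2)$. Applying (19) to $w-1$ then gives $\dot w=i\omega+O(s^2)$, and the same estimate follows. Since $s^2\le\alpha$, (21) is proved.

Expanding $\Theta$ for $B_j^\pm$ gives, uniformly in $\mu_j\in[0,1]$,
$$\Theta=\omega_{j-1}^2\sigma_j^2\Big[\mp\mu_j+\omega_{j-1}\big(4+\mu_j^2-\mu_j/10\big)+O(\omega_{j-1}^2)\Big].$$
The angle $\phi_j$ occurs in $A_j$, in $B_j^\pm$ with signs $\pm$, and in both of $B_{j+1}^\pm$ with sign $+$. The corresponding signed sum of the $\Theta$'s is
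$$\omega_j\sigma_j^2\Big[4-20\mu_j\mathbf 1_{j\ge1}+\big(8+2\mu_{j+1}^2-\mu_{j+1}/5\big)\mathbf 1_{j<m}+o(1)\Big].\tag{22}$$

For $j\ge1$ and large $k$, this sum is continuous in $\mu_j$, positive at $\mu_j=0$, and negative at $\mu_j=1$. It involves no unknowns other than $\mu_j$ and $\mu_{j+1}$. Choose $\mu_m,\dots,\mu_1$ successively as the smallest roots in $[0,1]$. They are semialgebraic in $k$. For $j=0$ the sum is $O(\alpha)$, by (17). Thus, for every $j$, the $A$ and $B$ coordinates contribute a total $R_j(k)=O(\alpha)$ to $-\langle d,\partial_{\phi_j}W\rangle$.

The $Z$ coordinates cancel these remainders exactly. For $k\equiv r\pmod 3$, prescribe the $Z$ block of $W_k$ by
$$Z_{j,r}=\alpha(k)e^{i\phi_j(k)},\qquad Z_{j,r-1}=-iR_j(k-1)e^{i\phi_j(k-1)},\qquad Z_{j,r+1}=0.\tag{23}$$
Start $V^Z$ at zero and put $V_{k+1}^Z=V_k^Z+\alpha W_k^Z$, as (18) requires. Since $W_k^Z=O(\alpha)$ and $\gamma_m>1/2$, we have $|V_k^Z|\le1$ if the run starts late enough.

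On this block $-d_k=(W_{k+1}-W_k)/\alpha+W_k$, which is bounded. A coordinate with consecutive values $Z,Z'$ contributes $\operatorname{Im}(\overline ZZ')/\alpha$. This equals $-R_j(k)$ for $Z_{j,r}$ and zero for the other two coordinates. So (20) holds exactly.

### B.3 Construction of the Loss

Substitute $\phi_j(k-1)=\phi_j(k)-\alpha(k-1)\omega_j(k-1)$ in (23). For each residue $r$, our formulas then define maps $W_r(k,\phi)$ and $d_r(k,\phi)$ for all large real $k$ and all $\phi$ in the torus. They are bounded and satisfy (20). The union $S$ of the three images of the $W_r$ is bounded and globally subanalytic.

All amplitudes of $W_r$ other than the clock are bounded Puiseux series that do not depend on $\theta$. Choose a rational $\theta>0$ so that their derivatives are $O(k^{-1-\theta})$. The clock coordinate of $W_r$ has derivative asymptotic to $-\theta k^{-1-\theta}$. Define
$$\ell_r(k)=-\int_k^\infty\langle d_r,\partial_kW_r\rangle\,dk .$$
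The integrand is independent of $\phi$ and is $O(k^{-1-\theta})$. Termwise integration shows that $\ell_r$ is a convergent Puiseux series, hence globally subanalytic for large $k$. It is Lipschitz as a function of the clock coordinate.

The three images differ only in the $Z$ block, whose amplitudes have derivatives $O(\alpha/k)$. Hence $\ell_r(k)-\ell_{r+1}(k)=O(\alpha(k))$. On the other hand, the coordinate $Z_{0,r+1}$ shows that $W_{r+1}(k,\phi)$ has distance at least $\alpha(k)$ from the image of $W_r$. Therefore
$$\ell(W_r(k,\phi))=\ell_r(k)$$
defines a bounded function on $S$ with some Lipschitz constant $M_0$.

Near $W=W_r(k,\phi)$, the set $S$ contains only points of the same image. The clock determines $k$, and the nonzero coordinates $A_j$ determine $\phi$, both in a locally Lipschitz way. By (20) and the definition of $\ell_r$, with $d=d_r(k,\phi)$,
$$\ell(W')=\ell(W)+\langle d,W'-W\rangle+o(|W'-W|)\qquad(W'\in S,\ W'\to W).\tag{24}$$

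Take $M>\max\{M_0,\sup|d_r|\}$ and define
$$\mathcal L(U)=\inf_{W'\in S}\{\ell(W')+M|U-W'|\}.$$
This function is Lipschitz and globally subanalytic, has bounded sublevel sets, and equals $\ell$ on $S$.

Any $W'$ that does at least as well as $W$ in the infimum satisfies $(M-M_0)|W'-W|\le2M|U-W|$. So (24) and $M\ge|d|$ give
$$\mathcal L(U)\ge\mathcal L(W)+\langle d,U-W\rangle-o(|U-W|).$$
Thus $d_k$ is a Fréchet subgradient of $\mathcal L$ at $W_k$, and hence a Clarke subgradient. By (18), our bounded sequence is a run of (1).

Finally, $\phi_m(k+1)-\phi_m(k)=10/k$. The $A_m$ coordinate of $\Gamma_k$ is $e^{i\phi_m(k)}$, and that of $W_k$ is $(1+o(1))e^{i\phi_m(k)}$. Both accumulate on the whole unit circle. Shifting the index proves (a).

### B.4 The Unsplit Iteration

Drop the term $|Z|$ from $\Omega$, and use the same table with
$$\epsilon=k^{-1/(m+2)},\qquad\alpha=\epsilon^{m+1},\qquad\sigma_j=\epsilon^{m-j},\qquad\omega_j=10^{-j}\epsilon/\sigma_j .$$
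Now put $W_k=\Gamma_k$ and $-d_k=(V_{k+1}-V_k)/\alpha$. On the coordinates in the table, $d_k$ is bounded, because $\omega b=O(1)$ and $1/(k\alpha)=\epsilon$.

Each $A$ or $B$ coordinate contributes
$$a\,b(k+1)\frac{\sin(\alpha\omega)}\alpha=\Theta+O(\alpha),\qquad\Theta:=ab\,\frac{\sin(\alpha\omega)}\alpha=\omega ab\,(1+O(\epsilon^4)).$$
For $B_j^\pm$,
$$\Theta=\omega_{j-1}\sigma_{j-1}\sigma_j\big[\mp\mu_j+\epsilon(3-\mu_j/10)+O(\epsilon^2)\big].$$
So (22) is replaced by
$$\omega_j\sigma_j^2\Big[3-20\mu_j\mathbf 1_{j\ge1}+\big(6-\mu_{j+1}/5\big)\mathbf 1_{j<m}+o(1)\Big].$$
The same sign change determines $\mu_m,\dots,\mu_1$, and $\omega_0\sigma_0^2=\alpha$. Again the remainders satisfy $R_j=O(\alpha)$.

Prescribe the $Z$ block of $\Gamma_k$ by (23), with $R_j/3$ in place of $R_j$, and put $V_k^Z=3\Gamma_k^Z$. Then $\Gamma_k=\operatorname{Prox}_\Omega(V_k)$, the vectors $d_k$ are bounded, and (20) holds. Section B.3 applies unchanged and gives a loss with $d_k\in\partial\mathcal L(\Gamma_k)$. Since $\phi_m(k+1)-\phi_m(k)=10^{-m}/k$, the sequence $\Gamma_k$ does not converge. This proves (b). ∎
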